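# A subspace SQP method with one constraint gradient per iteration for equality constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Lee, Jung, Yuan and Yun stated a global convergence theorem for a subspace SQP method that keeps only the most violated constraints. We show that their method can converge to an infeasible point under all hypotheses of that theorem. We then give a method whose subproblem contains one most violated constraint and one aggregate constraint. If the iterates are bounded and the Hessian approximations are bounded and uniformly positive definite, then either all limit points are KKT points, or some limit point is an infeasible stationary point or a feasible point without a local error bound. If such points are excluded and the gradients are locally Lipschitz, an $\epsilon$-KKT point is reached in $O(\epsilon^{-2}\log(1/\epsilon))$ iterations. Linear independence of the constraint gradients is not needed. Given a feasible starting point and known global constants for the gradients and the error bound, a second method removes the logarithmic factor. In an explicit range of parameters, it is optimal among deterministic methods that obtain one constraint gradient per evaluation.

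**Keywords** Equality constrained optimization · SQP method · Subspace techniques · Constraint aggregation · Error bound · Worst-case complexity

**Mathematics Subject Classification** 90C30 · 90C55 · 90C06 · 90C60

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c_i(x)=0,\quad i=1,\dots,m,\tag{1}$$

in which all functions are continuously differentiable and both $n$ and $m$ are large. Let $\mathcal F$ be the feasible set, let $\|\cdot\|$ be the Euclidean norm, and put

$$A(x)=[\nabla c_1(x),\dots,\nabla c_m(x)],\qquad v(x)=\|c(x)\|_\infty,$$

$$\mathcal L(x,\lambda)=f(x)+\lambda^Tc(x),\qquad \phi(x,\sigma)=f(x)+\sigma v(x).$$

We call $x$ an $\epsilon$-KKT point if $v(x)\le\epsilon$ and $\|\nabla_x\mathcal L(x,\lambda)\|\le\epsilon$ for some $\lambda$.

With $g_k=\nabla f(x_k)$, $A_k=A(x_k)$ and a Hessian approximation $B_k$, sequential quadratic programming (SQP) obtains its step from

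$$\min_d\ g_k^Td+\tfrac12d^TB_kd\quad\text{subject to}\quad c(x_k)+A_k^Td=0.\tag{2}$$

Subspace techniques, proposed for (1) by Yuan [16], reduce the number of variables in this subproblem. Grapiglia et al. [5] developed a trust region version, and Zhang and Zardini [17] recently used random subspaces. These two methods still work with all $m$ constraints. Lee et al. [8] also reduced the number of constraints, by keeping the most violated ones. Their main result [8, Theorem 4] asserts that every limit point is a KKT point. It assumes bounded iterates, bounded and uniformly positive definite $B_k$, linearly independent constraint gradients (LICQ), and a strict gap between the largest violation and the discarded ones.

The known complexity results trade the size of an iteration against the number of iterations. Exact penalty methods need $O(\epsilon^{-2})$ evaluations of the whole Jacobian under suitable regularity; see Cartis et al. [2] and, for a recent result without LICQ, Zuo et al. [20]. Subgradient and two-cut bundle methods applied to $\phi$ use one constraint gradient per iteration, but their general bound for weakly convex functions is $O(\epsilon^{-4})$, in terms of the Moreau envelope [3, 9]. Zhang and Sra [18] recover the order $\epsilon^{-2}$ for piecewise smooth functions by storing at least as many cuts as there are pieces. The function $\phi$ has up to $2m$ pieces.

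We show that one constraint gradient per iteration and a fixed number of stored vectors suffice for the order $\epsilon^{-2}$, up to a logarithm. At feasible points, LICQ is replaced by the weaker error bound

$$\operatorname{dist}(x,\mathcal F)\le\gamma\,v(x).\tag{3}$$

Our results are the following.

- Theorem 4 of [8] fails as stated, even for linear constraints of which only one is discarded (Proposition 1). The method therefore has to be changed.
- A new subspace SQP method satisfies the conclusion of that theorem under the same bounds on $x_k$ and $B_k$, with no gap condition. Instead of LICQ, it suffices that (3) holds near each feasible limit point and that no infeasible limit point is stationary for $v$ (Theorem 1).
- If this regularity holds on a compact set containing the iterates and the gradients are locally Lipschitz, the method needs $O(\epsilon^{-2}\log(1/\epsilon))$ iterations. It uses no problem constants (Theorem 2).
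- Suppose that $x_0$ is feasible, the gradients are bounded and Lipschitz, and (3) holds globally, all with known constants. Let $\kappa$ be $\gamma$ times the bound on $\|\nabla c_i\|$. In an explicit range of parameters, the deterministic complexity with one constraint gradient per evaluation is $\Theta(\kappa^2L\Delta\epsilon^{-2})$, uniformly in $m$ and $n$. Here $L$ measures smoothness and $\Delta$ bounds the initial objective gap (Theorem 3).

Section 2 examines the method of [8], and Sect. 3 describes the new one. Section 4 proves Theorems 1 and 2, Sect. 5 proves Theorem 3, and Sect. 6 concludes.

## 2 Subspace SQP with the most violated constraints

We first recall the method of [8]. Let $P_k$ consist of the unit vectors that select the $j_k$ most violated constraints at $x_k$. It is assumed that

$$|c_i(x_k)|<v(x_k)\quad\text{for every discarded index } i.\tag{4}$$

The direction $d_k$ and its multiplier $\mu_k$ come from

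$$\min_d\ g_k^Td+\tfrac12d^TB_kd\quad\text{subject to}\quad P_k^T(c(x_k)+A_k^Td)=0,\tag{5}$$

where $d$ lies in the span of $g_k$, the selected gradients and the last $\bar m$ quasi-Newton pairs. With $\sigma_k=\|\mu_k\|_1+\bar\rho$, the stepsize $\alpha_k$ is found by backtracking from $1$ until

$$\phi(x_k+\alpha d_k,\sigma_k)\le\phi(x_k,\sigma_k)+\eta\alpha D_k,\tag{6}$$

where $D_k$ is the directional derivative. Then $x_{k+1}=x_k+\alpha_kd_k$ and $\lambda_{k+1}=\lambda_k+\alpha_k(P_k\mu_k-\lambda_k)$.

Put $s_k=x_{k+1}-x_k$ and $y_k=\nabla_x\mathcal L(x_{k+1},\lambda_{k+1})-\nabla_x\mathcal L(x_k,\lambda_k)$. The damped vector $\bar y_k$ equals $y_k$ if $s_k^Ty_k\ge0.2s_k^TB_ks_k$. Otherwise it is the convex combination of $y_k$ and $B_ks_k$ with $s_k^T\bar y_k=0.2s_k^TB_ks_k$. Finally, $B_0=I$, and $B_{k+1}$ is the limited-memory BFGS matrix built from the pairs $(s_l,\bar y_l)$ and the initial matrix $\delta_{k+1}I$, where $\delta_{k+1}=s_k^T\bar y_k/\|s_k\|^2$.

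This method can jam, in the sense familiar from Wolfe [14]. Let $n=m\ge2$ and

$$\bar e=e_1+\dots+e_{m-1},\qquad a_k=4^{-k-2},\qquad \xi_k=\prod_{l\ge k}(1-a_l)^{-1},\qquad x_0=\xi_0\bar e.$$

Consider

$$f(x)=\tfrac12\|x-x_0\|^2,\qquad c_i(x)=e_i^Tx\quad(i<m),\qquad c_m(x)=3-2e_1^Tx+e_m^Tx.\tag{7}$$

The matrix $A$ is constant and nonsingular.

**Proposition 1** *Apply the above method to (7) with $\lambda_0=0$, $j_k=m-1$, backtracking factor $1/2$, and any $\bar m\ge1$, $\bar\rho>0$ and $\eta\in(0,\frac12)$. Then (4) and $\frac17I\preceq B_k\preceq2I$ hold for all $k$, and $x_k$ converges to the infeasible point $\bar e$.*

*Proof* Since $1/\xi_k\ge1-\sum_{l\ge k}a_l=1-\frac43a_k$, we have

$$0<\xi_k-1\le\tfrac43a_k\xi_k,\qquad \xi_k\le\tfrac{12}{11}.\tag{8}$$

We show by induction that the stored pairs are multiples of $\bar e$ and that

$$x_k=\xi_k\bar e,\qquad B_k=\delta_kI,\quad\delta_k\in[\tfrac17,2],\qquad \nabla_x\mathcal L(x_k,\lambda_k)=\rho_k\bar e,\quad|\rho_k|\le\xi_0-\xi_k.$$

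This is true for $k=0$. Suppose that it holds for $k$.

The first $m-1$ constraints equal $\xi_k>1$, and the last equals $3-2\xi_k\in(0,1)$. Hence (4) holds and the subspace is $\operatorname{span}\{e_1,\dots,e_{m-1}\}$. It follows that $d_k=-x_k$ and $AP_k\mu_k=-g_k-\delta_kd_k$. Therefore

$$D_k=-\delta_k\|d_k\|^2+\mu_k^TP_k^Tc(x_k)-\sigma_k\xi_k\le-\delta_k\|d_k\|^2.$$

A stepsize $\alpha\in[2a_k,1]$ increases $f$, and by (8),

$$c_m(x_k+\alpha d_k)-v(x_k)=2\alpha\xi_k-3(\xi_k-1)\ge0.$$

It is thus rejected. The stepsize $a_k$ leads to $\xi_{k+1}\bar e$ and changes $\phi$ by $a_kD_k+\frac12a_k^2\|d_k\|^2$. This is at most $\frac12a_kD_k$, because $a_k\le\delta_k$. So (6) holds and $\alpha_k=a_k$.

Now $s_k=-a_k\xi_k\bar e$ and

$$y_k=s_k+a_k(\delta_k\xi_k-\rho_k)\bar e=(1-\delta_k+\rho_k/\xi_k)s_k.$$

Damping gives $\bar y_k=\delta_{k+1}s_k$ with $\delta_{k+1}=\max\{\delta_k/5,\ 1-\delta_k+\rho_k/\xi_k\}$. As $|\rho_k|\le\frac1{11}$, we have $\delta_{k+1}\le2$. Averaging the two entries with weights $\frac56$ and $\frac16$ gives $\delta_{k+1}\ge\frac5{33}>\frac17$.

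All pairs are parallel to $\bar e$, so the BFGS updates leave $\delta_{k+1}I$ unchanged on $\bar e^\perp$. The last secant equation then gives $B_{k+1}=\delta_{k+1}I$. Finally, $\rho_{k+1}=(1-a_k)\rho_k+a_k\xi_k(\delta_k-1)$, so $|\rho_{k+1}|\le|\rho_k|+a_k\xi_k\le\xi_0-\xi_{k+1}$.

This completes the induction. Thus $x_k\to\bar e$, and $v(\bar e)=1$. □

The proof in [8] treats the remainder $o(\alpha)$ in its formula (26) as uniform in $k$. This need not be so when the gap in (4) tends to zero.

There is a second obstacle. By [8, (20)], $B_kd_k=-(g_k+A_kP_k\mu_k)$. Hence $d_k$ cannot tend to zero near a solution whose unique multiplier has more than $\sup_kj_k$ nonzero entries. The new method therefore keeps information about the discarded constraints.

## 3 A subspace method with one constraint gradient per iteration

We store that information in a single aggregate constraint. The method maintains a point $x_k$, a penalty parameter $\sigma_k\ge1$, a stepsize $\alpha_k\in(0,1]$, a positive definite matrix $B_k=H_k^{-1}$, and a multiplier with $\|\lambda_k\|_1\le\sigma_k$. Define

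$$r_k=g_k+A_k\lambda_k,\qquad d_k=-\alpha_kH_kr_k,\qquad u_k=x_k+d_k,\qquad \ell_k=c(x_k)+A_k^Td_k.\tag{9}$$

The point $u_k$ is the trial point. The vector $\ell_k$ is never computed.

With $\|r\|_H^2=r^THr$, the predicted reduction of $\phi$ is $\theta_k=\Theta_k(\lambda_k)\ge0$, where

$$\Theta_k(\lambda)=\sigma_kv(x_k)-\lambda^Tc(x_k)+\tfrac{\alpha_k}2\|g_k+A_k\lambda\|_{H_k}^2.\tag{10}$$

For every $w\in\mathbb R^m$,

$$\Theta_k(\lambda_k+w)=\theta_k-w^T\ell_k+\tfrac{\alpha_k}2\|A_kw\|_{H_k}^2.\tag{11}$$

We select a constraint $i_k$ that is most violated at the *trial* point, and linearize it at $x_k$. Choose the sign in $\hat\lambda_k=\pm\sigma_ke_{i_k}$ so that $\hat\lambda_k^Tc(u_k)=\sigma_kv(u_k)$, and put

$$w_k=\hat\lambda_k-\lambda_k,\qquad\Gamma_k=w_k^T\ell_k.\tag{12}$$

The subproblem is

$$\begin{aligned}\min_{d,\zeta}\quad&g_k^Td+\tfrac1{2\alpha_k}d^TB_kd+\zeta\\ \text{subject to}\quad&\lambda_k^T(c(x_k)+A_k^Td)\le\zeta,\qquad\hat\lambda_k^T(c(x_k)+A_k^Td)\le\zeta.\end{aligned}\tag{13}$$

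Its dual amounts to minimizing $\Theta_k(\lambda_k+tw_k)$ over $t\in[0,1]$. If $\Gamma_k>0$, the minimizer is

$$t_k=\min\Big\{1,\ \frac{\Gamma_k}{\alpha_k\|A_kw_k\|_{H_k}^2}\Big\},\tag{14}$$

with $t_k=1$ when $A_kw_k=0$. The solution of (13) is $d=-\alpha_kH_k(r_k+t_kA_kw_k)$.

**Algorithm 1** *(Subspace SQP with an aggregate constraint)*

**Step 1** Choose $x_0$ and $B_0$. Set $\sigma_0=\alpha_0=1$, $\lambda_0=0$ and $k=0$.

**Step 2** If $r_k=0$ and $c(x_k)=0$, stop. Otherwise evaluate $f$ and $c$ at $u_k$.

**Step 3** Carry out the first applicable case. Those of $x_k,\lambda_k,\sigma_k,\alpha_k,B_k$ that are not updated keep their values.

- *Penalty step.* If $\|r_k\|\le1/\sigma_k$, and $\lambda_k^Tc(u)>(\sigma_k-1)v(u)$ for some $u\in\{x_k,u_k\}$, set $\sigma_{k+1}=2\sigma_k$.
- *Serious step.* If $\phi(u_k,\sigma_k)\le\phi(x_k,\sigma_k)-\theta_k/2$, set $x_{k+1}=u_k$, $\lambda_{k+1}=0$ and $\alpha_{k+1}=1$, and choose $B_{k+1}$.
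- *Backtracking step.* If $\Gamma_k<\theta_k/4$, set $\alpha_{k+1}=\alpha_k/2$.
- *Null step.* Otherwise solve (13), that is, set $\lambda_{k+1}=\lambda_k+t_kw_k$.

**Step 4** Increase $k$ by one and return to Step 2.

Since $A_kw_k=A_k\hat\lambda_k+g_k-r_k$, the quantities $\Gamma_k$, $t_k$ and $r_k+t_kA_kw_k$ require only the gradient $\nabla c_{i_k}(x_k)$. Thus an iteration evaluates $f$ and $c$ once, and at most one gradient. If $B_k$ is a limited-memory BFGS matrix with $\bar m$ pairs, the solution of (13) lies in

$$\mathcal T_k=\operatorname{span}\{g_k,\ r_k,\ \nabla c_{i_k}(x_k),\ \text{the stored pairs}\},$$

which has dimension at most $2\bar m+3$. The analysis does not depend on how $B_k$ is chosen. In counting gradients, we assume that it is built from vectors already computed.

Null steps and aggregation come from Kiwiel's bundle method [7]. Linearizing at the current center follows Sagastizábal [13], and a second test for shortening the step is used by Noll et al. [11]. The new ingredients are the penalty test, applied at both $x_k$ and $u_k$, and the resulting logarithmic bound on consecutive null steps under (3).

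## 4 Convergence analysis

If Algorithm 1 stops, then $x_k$ is a KKT point. We suppose that it does not stop, and make the following assumptions.

**Assumption 1** The iterates $x_k$ belong to a compact set $\mathcal C$.

**Assumption 2** There are $\beta_1,\beta_2>0$ with $\beta_1I\preceq B_k\preceq\beta_2I$ for all $k$.

Both are also made in [8]. The next definition replaces LICQ.

**Definition 1** A feasible point is *regular* if (3) holds in a neighborhood of it for some $\gamma$. An infeasible point $x$ is *regular* if it is not stationary for $v$, that is, if no $w$ satisfies $\|w\|_1\le1$, $w^Tc(x)=v(x)$ and $A(x)w=0$. All other points are *singular*.

A point at which $A(x)$ has full column rank is regular. This is immediate for infeasible points, and it follows from Lyusternik's theorem for feasible ones. Regularity allows dependent gradients and $m>n$. For example, all points are regular for any consistent linear system.

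Since $\sigma_kv(x_k)\ge\lambda_k^Tc(x_k)$, Assumption 2 gives

$$\theta_k\ge\frac{\alpha_k}{2\beta_2}\|r_k\|^2,\qquad\theta_k\ge\frac{\beta_1}{2\alpha_k}\|d_k\|^2,\qquad\|d_k\|\le\frac{\alpha_k}{\beta_1}\|r_k\|.\tag{15}$$

We distinguish two cases according to the smoothness of the data.

### 4.1 Case I: Continuous gradients

**Lemma 1** *Suppose that iteration $k$ is not a penalty step. Then $\theta_k>0$, and the following statements hold.*

(a) *If $\|r_k\|\le1/\sigma_k$, then $v(x_k)\le\theta_k$ and $v(u_k)\le w_k^Tc(u_k)$.*

(b) *At a backtracking step, $\theta_k<4E_k$, where*

$$E_k=\mathcal L(u_k,\hat\lambda_k)-\mathcal L(x_k,\hat\lambda_k)-\nabla_x\mathcal L(x_k,\hat\lambda_k)^Td_k.$$

(c) *At a null step, $\theta_k-\theta_{k+1}\ge t_k\Gamma_k/2$.*

*Proof* In (a), failure of the penalty test gives $v(u)\le\sigma_kv(u)-\lambda_k^Tc(u)$ for $u\in\{x_k,u_k\}$. Both claims follow. If $\theta_k=0$, then $r_k=0$ by (15) and $v(x_k)=0$ by (a), so the algorithm would have stopped.

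For (b), we have

$$\phi(u_k,\sigma_k)=\mathcal L(u_k,\hat\lambda_k)=\mathcal L(x_k,\lambda_k)+r_k^Td_k+\Gamma_k+E_k\le\phi(x_k,\sigma_k)-\theta_k+\Gamma_k+E_k.$$

The step is not serious, so $\Gamma_k+E_k>\theta_k/2$. Now use $\Gamma_k<\theta_k/4$.

Part (c) follows from (11) and (14). □

If $\{\sigma_k\}$ is bounded, then so are $r_k$, $d_k$, $\Gamma_k$ and $A_kw_k$. By (14) and Lemma 1(c), there is then a constant $C_0$ such that every null step satisfies

$$\theta_k-\theta_{k+1}\ge\frac{\Gamma_k^2}{C_0}\ge\frac{\theta_k^2}{16C_0}.\tag{16}$$

The next lemma controls the penalty parameter.

**Lemma 2** *Let $u^j\to\bar x$, $v(u^j)>0$ and $\|w^j\|_1\le1$. If $A(u^j)w^j\to0$ and $(w^j)^Tc(u^j)/v(u^j)\to1$, then $\bar x$ is singular.*

*Proof* If $\bar x$ is infeasible, any limit point of $\{w^j\}$ shows that it is singular. Suppose that $\bar x$ is feasible and regular. For large $j$ there is $z^j\in\mathcal F$ with $\|u^j-z^j\|\le\gamma v(u^j)$. By the mean value theorem, there are points $\zeta^j\to\bar x$ such that

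$$(w^j)^Tc(u^j)=(A(\zeta^j)w^j)^T(u^j-z^j)=o(v(u^j)).$$

This is a contradiction. □

We can now prove global convergence.

**Theorem 1** *Let Assumptions 1 and 2 hold.*

(a) *If $\{\sigma_k\}$ is bounded, every limit point of $\{x_k\}$ is a KKT point of (1).*

(b) *If $\{\sigma_k\}$ is unbounded, $\{x_k\}$ has a singular limit point.*

*In particular, if all limit points are regular, as they are under LICQ on $\mathcal C$, then all of them are KKT points.*

*Proof* (a) There are finitely many penalty steps, and we consider only later iterations. Let $x_*$ be a limit point. It suffices to find a subsequence along which

$$x_k\to x_*,\qquad r_k\to0,\qquad\theta_k\to0.\tag{17}$$

Indeed, Lemma 1(a) then gives $v(x_*)=0$, and a limit point of the corresponding bounded multipliers $\lambda_k$ is a KKT multiplier.

A subsequence with $x_k\to x_*$ satisfies (17) in each of two situations.

(i) Along it, $\theta_k\to0$ and $\alpha_k$ is bounded away from zero. Then $r_k\to0$ by (15).

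(ii) It consists of backtracking steps and $\alpha_k\to0$. Then $d_k\to0$, and $d_k\ne0$ because $E_k>0$. Uniform continuity of the gradients on bounded sets gives $E_k=o(\|d_k\|)$. By (15) and Lemma 1(b),

$$\tfrac12\sqrt{\beta_1/\beta_2}\,\|r_k\|\|d_k\|\le\theta_k=o(\|d_k\|),$$

which yields (17).

Suppose that there are finitely many serious steps, so that eventually $x_k=x_*$. If there are infinitely many backtracking steps, (ii) applies. Otherwise all late steps are null steps, and (16) shows that (i) applies.

Suppose that there are infinitely many serious steps. Since $\phi$ is bounded below on $\mathcal C$, we have $\theta_k\to0$ along them. The iterate changes only at serious steps, so $x_k\to x_*$ along an infinite set $\mathcal K$ of serious steps. If $\alpha_k$ does not tend to zero on $\mathcal K$, (i) applies to a subsequence. Otherwise, for large $k\in\mathcal K$, let $k'$ be the last backtracking step before $k$. Since $\alpha_k<1$, no serious step lies between them. Hence $x_{k'}=x_k$ and $\alpha_{k'}=2\alpha_k$, and (ii) applies to the indices $k'$.

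(b) Choose penalty steps along which $x_k\to\bar x$. Along them $\sigma_k\to\infty$, $r_k\to0$ and $d_k\to0$. Thus the points $u$ that pass the penalty test tend to $\bar x$, and they satisfy $v(u)>0$. Moreover,

$$A_k\lambda_k/\sigma_k=(r_k-g_k)/\sigma_k\to0,\qquad 1-1/\sigma_k<\frac{\lambda_k^Tc(u)}{\sigma_kv(u)}\le1.$$

By continuity of $A$, Lemma 2 applies to these points and the vectors $\lambda_k/\sigma_k$. □

### 4.2 Case II: Lipschitz continuous gradients

For the complexity bound we add one assumption.

**Assumption 3** The gradients of $f$ and of all $c_i$ are locally Lipschitz, and every point of $\mathcal C$ is regular.

Write $\mathcal C_\varrho=\{u:\operatorname{dist}(u,\mathcal C)\le\varrho\}$. There are $\gamma\ge1$ and $\varrho\in(0,1]$ such that, for all $u\in\mathcal C_\varrho$ and $\|w\|_1\le1$,

$$v(u)\le\varrho\quad\Longrightarrow\quad\operatorname{dist}(u,\mathcal F)\le\gamma v(u),\tag{18}$$

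$$w^Tc(u)>(1-\varrho)v(u)\quad\Longrightarrow\quad\|A(u)w\|\ge\varrho.\tag{19}$$

Otherwise we could take $\gamma=1/\varrho\to\infty$ and obtain a singular point of $\mathcal C$, by Definition 1 or Lemma 2.

Let $\Lambda$ bound $|f|$, $v$, $\|\nabla f\|$, each $\|\nabla c_i\|$, and the Lipschitz constants of these gradients on $\mathcal C_\varrho$. In this subsection, $C$ denotes constants that depend only on $\beta_1,\beta_2,\gamma,\varrho,\Lambda$ and may change from one occurrence to the next.

**Lemma 3** *Under Assumptions 1–3, $\sigma_k\le C$ and $\alpha_k\ge1/C$ for all $k$.*

*Proof* Consider a penalty step with $\sigma_k\ge\max\{1,1/\beta_1\}/\varrho$. Then $\|d_k\|\le1/(\beta_1\sigma_k)\le\varrho$. We may apply (19) to $w=\lambda_k/\sigma_k$ and the point $u$ that passes the test. This gives

$$\varrho\sigma_k\le\|A(u)\lambda_k\|\le\|r_k-g_k\|+\sigma_k\Lambda\|d_k\|\le1+\Lambda+\Lambda/\beta_1.$$

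Thus $\sigma_k\le C$ for all $k$, and consequently $\|d_k\|\le C\alpha_k$.

At a backtracking step, either $\|d_k\|>\varrho$, or (15) and Lemma 1(b) give

$$\frac{\beta_1}{2\alpha_k}\|d_k\|^2<4E_k\le2\Lambda(1+\sigma_k)\|d_k\|^2.$$

In both cases $\alpha_k\ge1/C$. Only backtracking steps reduce $\alpha_k$, and they halve it. □

In particular, $\theta_k\le C$, and (16) holds with $C_0\le C$.

Null steps are Frank–Wolfe type steps for $\Theta_k$. Such steps converge linearly when a strongly convex function has an interior minimizer [6]. That argument does not apply here: $\Theta_k$ need not be strongly convex, and the linearized constraints may be inconsistent. The next lemma shows that the inconsistency is small relative to $\Gamma_k$.

**Lemma 4** *Under Assumptions 1–3, every null step with $\theta_k\le1/C$ satisfies $t_k\le C\Gamma_k$ and admits a decomposition*

$$\ell_k=A_k^Tp_k+\omega_k,\qquad\|p_k\|\le C\Gamma_k,\qquad\|\omega_k\|_\infty\le C\sqrt{\theta_k}\,\Gamma_k.\tag{20}$$

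*Proof* We omit the index $k$ and use $\theta\le4\Gamma$ throughout. By (15) and Lemma 3, $\|r\|$ and $\|d\|$ are at most $C\sqrt\theta$. For small $\theta$, Lemma 1(a) therefore gives

$$v(x)\le\theta,\qquad v(u)\le w^Tc(u)\le\Gamma+C\|d\|^2\le C\Gamma.$$

By (18), there is $\bar x\in\mathcal F$ with $\|x-\bar x\|\le\gamma\theta$. We take $\theta$ so small that $u$ and $\bar x$ lie within $\varrho/2$ of $x$. Put $b=u-\bar x$ and $\bar A=A(\bar x)$. Then

$$\|b\|\le C\sqrt\theta,\qquad\|\bar A^Tb\|_\infty\le v(u)+C\|b\|^2\le C\Gamma.$$

For small $\tau>0$, write a feasible point nearest to $\bar x+\tau b$ as $\bar x+\tau(b-p^\tau)$. By (18), $\|p^\tau\|\le\gamma v(\bar x+\tau b)/\tau$. Let $p$ be a limit point of $p^\tau$ as $\tau\downarrow0$. Dividing $c(\bar x+\tau(b-p^\tau))=0$ by $\tau$ and passing to the limit, we get

$$\bar A^T(b-p)=0,\qquad\|p\|\le\gamma\|\bar A^Tb\|_\infty\le C\Gamma.$$

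Consequently,

$$\omega:=\ell-A^Tp=\big[c(x)+A^T(\bar x-x)\big]+(A-\bar A)^T(b-p).$$

Thus $\|\omega\|_\infty\le C\theta^2+C\theta(\sqrt\theta+\Gamma)\le C\sqrt\theta\,\Gamma$, which proves (20).

Finally,

$$\Gamma=w^T\ell\le\|Aw\|\|p\|+2\sigma\|\omega\|_\infty\le C(\|Aw\|+\sqrt\theta)\,\Gamma.$$

For small $\theta$ this forces $\|Aw\|\ge1/C$. Then (14) gives $t\le C\Gamma$. □

**Lemma 5** *Under Assumptions 1–3, if the $2N$ iterations $k_1-2N,\dots,k_1-1$ are null steps, then $\theta_{k_1-1}\le Ce^{-N/C}$.*

*Proof* The function $\Theta_k$ does not change during these steps. By (16), $1/\theta_k$ increases by at least $1/C$ from one null step to the next. Hence

$$\theta_k\le C/N\qquad\text{for }k_1-N\le k<k_1.\tag{21}$$

Since $\theta_k\le C$, we may suppose that $N$ is large enough for Lemma 4 to apply to these $k$.

Put $\pi_k=\theta_k-\theta_{k+1}$ and $S_k=\theta_k-\theta_{k_1}=\sum_{l=k}^{k_1-1}\pi_l$. By (16), $\Gamma_k\le C\sqrt{\pi_k}$. Fix $k$ as in (21) and let $w=\lambda_{k_1}-\lambda_k$. Lemma 4 and the Cauchy–Schwarz inequality give

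$$\|w\|_1\le2\sigma_k\sum_{l=k}^{k_1-1}t_l\le C\sum_{l=k}^{k_1-1}\sqrt{\pi_l}\le C\sqrt{NS_k}.$$

From (11), (20) and (21),

$$\begin{aligned}S_k&=(A_kw)^Tp_k-\tfrac{\alpha_k}2\|A_kw\|_{H_k}^2+w^T\omega_k\\&\le\frac{\beta_2}{2\alpha_k}\|p_k\|^2+C\sqrt{NS_k}\sqrt{\theta_k\pi_k}\ \le\ C\pi_k+C\sqrt{S_k\pi_k}.\end{aligned}$$

Hence $S_k\le C\pi_k$, that is, $S_{k+1}\le(1-1/C)S_k$. Using (16) once more,

$$\theta_{k_1-1}^2\le CS_{k_1-1}\le C(1-1/C)^{N-1}.$$

□

**Theorem 2** *Let Assumptions 1–3 hold and let $\epsilon\in(0,1]$. Algorithm 1 reaches an iterate with*

$$\|g_k+A_k\lambda_k\|\le\epsilon,\qquad\|c(x_k)\|_\infty\le\epsilon^2\tag{22}$$

*within $C\epsilon^{-2}\log(2/\epsilon)$ iterations, of which at most $C\epsilon^{-2}$ are serious steps. The constant depends only on $\beta_1,\beta_2,\gamma,\varrho,\Lambda$.*

*Proof* By Lemma 3, there are at most $C$ penalty steps. Consider any other iteration before (22) first holds. If $\|r_k\|>\epsilon/\sigma_k$, then $\theta_k\ge\epsilon^2/C$ by (15) and Lemma 3. Otherwise Lemma 1(a) gives $\theta_k\ge v(x_k)>\epsilon^2$.

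Each serious step therefore reduces $\phi$ by at least $\epsilon^2/C$. For each of the at most $C$ values of $\sigma_k$, we have $|\phi|\le C$ on $\mathcal C$. So there are at most $C\epsilon^{-2}$ serious steps.

By Lemma 3, at most $C$ backtracking steps occur without an intervening serious step. By Lemma 5, each run of consecutive null steps has length at most $C\log(2/\epsilon)$. Combining these bounds proves the theorem. □

## 5 The optimal number of evaluations

We now determine the dependence on the problem constants. Given $G,L,M,\gamma,\Delta>0$ with $\kappa:=\gamma M\ge1$, let $\mathcal P$ be the class of problems (1), with any $m$ and $n$, that have the following properties.

- A feasible point $x_0$ is given, and $f(x_0)-\inf_{\mathcal F}f\le\Delta$.
- On $\mathbb R^n$, we have $\|\nabla f\|\le G$ and $\|\nabla c_i\|\le M$, and (3) holds.
- The gradient $\nabla f$ is $L$-Lipschitz, and each $\nabla c_i$ is $L/(\gamma G)$-Lipschitz.

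If $L_f$ and $L_c$ are Lipschitz constants of $\nabla f$ and the $\nabla c_i$, the last property holds with $L=\max\{L_f,\gamma GL_c\}$.

An *evaluation* takes a pair $(x,i)$ and returns $f(x)$, $\nabla f(x)$, the whole vector $c(x)$, and $\nabla c_i(x)$. The task is to find $x$ with

$$\min_\lambda\|\nabla_x\mathcal L(x,\lambda)\|\le\epsilon,\qquad v(x)\le\epsilon/(\gamma L).\tag{23}$$

**Theorem 3**

(a) *Let $0<\epsilon\le G$. Given $G,L,M,\gamma$, Algorithm 2 below achieves (23) on every problem in $\mathcal P$ with*

$$O\Big(\kappa^2\Big(\frac{L\Delta}{\epsilon^2}+\log\frac{2G}\epsilon\Big)\Big)$$

*evaluations. The implied constant is absolute.*

(b) *Let $\kappa\ge2$, $0<\epsilon\le G/50$ and $2560\epsilon^2\le L\Delta\le\kappa^2G^2/2$. Every deterministic algorithm that achieves (23) throughout $\mathcal P$ makes at least*

$$\frac{\kappa^2L\Delta}{40960\,\epsilon^2}$$

*evaluations on some problem in $\mathcal P$ that satisfies LICQ everywhere.*

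In the range of (b), the two bounds agree up to an absolute factor whenever $L\Delta\ge\epsilon^2\log(2G/\epsilon)$.

Replace $f(x)$ by $LG^{-2}f(Gx/L)$ and $c(x)$ by $\gamma LG^{-1}c(Gx/L)$. Then $\epsilon$ becomes $\epsilon/G$ and $\Delta$ becomes $L\Delta/G^2$. We may thus assume from now on that

$$G=L=\gamma=1,\qquad M=\kappa.$$

### 5.1 The upper bound

Algorithm 1 rebuilds its multiplier after every serious step. To avoid this, we keep the multiplier during several steps and update the gradients in it at different frequencies. The earliest terms carry most of the weight and are updated most often.

Nested update frequencies also occur in variance reduction [19]. The restoration phase below follows the pattern of gradient projection [12] and uses relaxation steps on the most violated constraint [10].

Set

$$h=\frac\epsilon{5000},\qquad\delta=\frac h{12},\qquad q=\frac1{288\kappa^2},\qquad N=\lceil2/q\rceil.$$

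Let $J\ge0$ be the least integer with $K:=2^J\ge\ln(2/\epsilon)$. The method keeps a list of terms $(i_l,\mu_l)$, $l=0,1,\dots$, which define

$$\lambda=\sum_l\mu_le_{i_l},\qquad r=\nabla f(x)+\sum_l\mu_l\nabla c_{i_l}(x^l).$$

Here $x^l$ is the iterate at which the gradient of term $l$ was last evaluated. For $j<J$, *block* $j$ consists of the terms with $jN\le l<(j+1)N$. Block $J$ contains all later terms. Besides the list, only the weighted gradient sum of each block is stored, so the method keeps $J+O(1)$ vectors of length $n$.

**Algorithm 2** *(Aggregation with delayed gradient updates)*

**Step 1** Set $x=x_0$.

**Step 2** Start a *cycle*: empty the list and set $t=0$.

**Step 3** If $\|r\|\le\epsilon/2$, return $x$. Otherwise set $u=x-hr/\|r\|$.

**Step 4** *(Null step)* If $v(u)>3\delta$, choose $i$ and $s=\pm1$ with $sc_i(u)=v(u)$, append the term $(i,\ s\|r\|/(12\kappa^2))$ with its gradient evaluated at $x$, and go to Step 3.

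**Step 5** *(Move)* While $v(u)>\delta$, choose $i$ and $s=\pm1$ with $sc_i(u)=v(u)$, and replace $u$ by $u-\delta\kappa^{-2}s\nabla c_i(u)$. Then set $x=u$ and increase $t$ by one.

**Step 6** If $t=K$, go to Step 2. Otherwise re-evaluate at $x$ the gradients in every block $j$ such that $2^j$ divides $t$, and go to Step 3.

*Proof of Theorem 3(a)* The proof has five parts.

*Moves.* At the start of Step 5, (3) provides $z^+\in\mathcal F$ with $\|u-z^+\|\le3\delta$. As long as this inequality holds and $v(u)>\delta$,

$$s\nabla c_i(u)^T(u-z^+)\ge v(u)-\tfrac12\|u-z^+\|^2\ge\tfrac34\delta.$$

Each pass of the loop therefore reduces $\|u-z^+\|^2$ by at least $\delta^2/(2\kappa^2)$. The loop ends after at most $18\kappa^2$ passes, and the new iterate satisfies

$$v(x^+)\le\delta,\qquad\|x^+-z^+\|\le3\delta,\qquad\|x^+-x\|\le h+6\delta\le2h.\tag{24}$$

*Null steps.* Since $v(x)\le\delta$ and $sc_i(u)>3\delta$, Taylor's formula gives

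$$-s\nabla c_i(x)^T\frac r{\|r\|}\ge\frac{2\delta-h^2/2}h\ge\frac1{12}.$$

With $\mu=s\|r\|/(12\kappa^2)$, the new vector $r^+=r+\mu\nabla c_i(x)$ satisfies $\|r^+\|^2\le(1-2q)\|r\|^2$. Hence

$$\|r^+\|\le(1-q)\|r\|=\|r\|-|\mu|/24.\tag{25}$$

In particular, every cycle is finite.

*Accuracy of $r$.* Fix a cycle. Let $W$ be the sum of the $|\mu_l|$ over all its terms. Let $V$ be the sum of the norms of the changes of $r$ caused by its moves and re-evaluations.

By (24), each of the points $x$ and $x^l$ travels at most $2hK$ during the cycle. Thus $V\le2hK(1+W)$. Initially $\|r\|\le1$, so (25) gives $W\le24(1+V)$. Also $K\le2\ln(2/\epsilon)$, which implies $\epsilon K^3<22$ and $hK^3\le1/100$. Together these inequalities yield

$$V\le100hK\le4^{-J}.\tag{26}$$

Let $j\le J$, and suppose that block $j$ is nonempty. Just before term $jN$ is appended, we have $\|r\|\le(1-q)^{jN}+V'\le4^{-j}+V'$, where $V'$ is the part of $V$ accumulated so far. Summing (25) over the rest of the cycle gives

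$$\sum_{l\ge jN}|\mu_l|\le24(4^{-j}+V)\le48\cdot4^{-j}.$$

In particular, $\|\lambda\|_1\le48$. At Step 3, a term in block $j$ was evaluated fewer than $2^j$ moves ago, so $\|x-x^l\|\le2^{j+1}h$. Hence, whenever $\|\zeta-x\|\le2h$,

$$\|\nabla_x\mathcal L(\zeta,\lambda)-r\|\le49\cdot2h+\sum_{j=0}^J48\cdot4^{-j}\,2^{j+1}h\le290h\le\frac\epsilon{16}.\tag{27}$$

Together with (24), this shows that the returned point satisfies (23).

*Descent.* Before a move, let $z$ be the point $z^+$ of the preceding move, or $x_0$ if there is none. Then $\|x-z\|\le3\delta$, and

$$\|z^+-z+hr/\|r\|\,\|\le6\delta=h/2.$$

Both $z$ and $z^+$ are feasible and lie within $2h$ of $x$. By (27) and $\|r\|>\epsilon/2$,

$$f(z^+)-f(z)=\mathcal L(z^+,\lambda)-\mathcal L(z,\lambda)\le-\frac h2\|r\|+2h\cdot\frac\epsilon{16}\le-\frac{h\epsilon}8.$$

There are thus at most $40000\Delta/\epsilon^2$ moves, and at most $1+40000\Delta/(K\epsilon^2)$ cycles.

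*Cost of a cycle.* Suppose that the cycle contains $\nu\ge1$ null steps. Each reduces $\ln\|r\|$ by at least $q$. Since $\|r\|>\epsilon/2$ before every move, the moves and re-evaluations increase $\ln\|r\|$ by at most $2V/\epsilon$ in total. Since $\|r\|>\epsilon/2$ also holds before the last null step, (26) gives

$$q(\nu-1)\le\ln(2/\epsilon)+2V/\epsilon\le2K.$$

So the null steps cost $O(\kappa^2K)$ evaluations. The moves cost $O(\kappa^2K)$ as well. The re-evaluations cost at most $\sum_{j<J}NK2^{-j}\le2NK=O(\kappa^2K)$.

Multiplying by the number of cycles gives $O(\kappa^2(K+\Delta/\epsilon^2))$, as claimed. □

### 5.2 The lower bound

We use a variant of the chain function of Carmon et al. [1]. Each link is assigned to the constraints whose gradients the algorithm has not requested. This device is due to Woodworth and Srebro [15], and Emmenegger et al. [4] used it for nonconvex finite sums. In our setting the algorithm sees all constraint values, so the values must not reveal the assignment.

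Let $\psi(s)=3s^2-2s^3$ on $[0,1]$, with $\psi=0$ to the left and $\psi=1$ to the right of this interval. Define $\chi\ge0$ by $\chi(0)=0$ and $\chi'(s)=\max\{-1,\min\{s,0\}\}$. For $b\in[0,2]^T$ and $w\in\mathbb R^T$, with the convention $w_0=1$, set

$$F_b(w)=2+\sum_{t=1}^T\big[\chi(w_t)-\psi(w_{t-1})(2+b_t\arctan w_t)\big].$$

We write $\mathbf 1$ for a vector of ones.

**Lemma 6** *The functions $F_b$ have the following properties.*

(a) *$F_b(0)=0$, $F_{\mathbf 1}\ge-4T$ and $|\partial_tF_b|\le11$, and $\nabla F_b$ is $40$-Lipschitz.*

(b) *If $w_T=0$, then $\partial_tF_{\mathbf 1}(w)\le-\frac12$ for some $t$.*

(c) *Let $w_t=\dots=w_T=0$. Then $F_b(w)$ and $\partial_sF_b(w)$, $s<t$, do not depend on $b_t,\dots,b_T$. If also $b_t=0$, then $\partial_sF_b(w)=0$ for all $s\ge t$.*

*Proof* We have

$$\partial_tF_b(w)=\chi'(w_t)-\frac{b_t\psi(w_{t-1})}{1+w_t^2}-\psi'(w_t)(2+b_{t+1}\arctan w_{t+1}),$$

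where the last term is absent for $t=T$. Here $0\le\psi'\le\frac32$, and $\psi'$ is $6$-Lipschitz. So $|\partial_tF_b|\le11$, and $\partial_tF_b$ is $34$-Lipschitz in $w_t$ and $3$-Lipschitz in each of $w_{t\pm1}$. The statements on the values follow from the definition. This proves (a).

For (b), take the first $t\ge1$ with $w_t<1$. Then $\psi(w_{t-1})=1$, and

$$\partial_tF_{\mathbf 1}(w)\le\chi'(w_t)-(1+w_t^2)^{-1}\le-\tfrac12.$$

Part (c) holds because $\chi,\chi',\psi,\psi'$ and $\arctan$ vanish at zero. □

*Proof of Theorem 3(b)* Put

$$m=2\lfloor\kappa^2/4\rfloor\in[\kappa^2/4,\kappa^2/2],\qquad a=160\epsilon,\qquad T=\lfloor10\Delta/a^2\rfloor\ge1.$$

Let $x=(y,z)$ with $y\in\mathbb R^m$ and $z\in\mathbb R^{T(m/2+1)}$. We will choose a matrix $U$ with orthonormal columns $U_1,\dots,U_T$, and vectors $b^1,\dots,b^m\in\{0,2\}^T$ with average $\mathbf 1$. The problem is

$$f(x)=\frac1{\sqrt m}\sum_{i=1}^my_i,\qquad c_i(x)=\sqrt m\,y_i-\frac{a^2}{40}F_{b^i}(U^Tz/a),\qquad x_0=0.$$

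*The problem belongs to $\mathcal P$.* The point $x_0$ is feasible, and $\nabla f$ is a constant unit vector. By Lemma 6(a), $\nabla c_i$ is $1$-Lipschitz and

$$\|\nabla c_i\|^2\le m+(11a/40)^2T\le m+\Delta\le\kappa^2.$$

Changing $y$ alone shows that $\operatorname{dist}(x,\mathcal F)\le\|c(x)\|/\sqrt m\le v(x)$. Since $F_b$ is affine in $b$, on $\mathcal F$ we have

$$f=\frac{a^2}{40}F_{\mathbf 1}(U^Tz/a)\ge-\frac{a^2T}{10}\ge-\Delta.$$

The derivatives with respect to $y$ show that LICQ holds everywhere.

*No point with $U_T^Tz=0$ satisfies (23).* Suppose that $\|\nabla_x\mathcal L(x,\lambda)\|\le\epsilon$ at such a point. Since $\nabla_y\mathcal L=\sqrt m(\lambda+\mathbf 1/m)$, we get $\|\lambda+\mathbf 1/m\|_1\le\epsilon$. For the index $t$ of Lemma 6(b),

$$|U_t^T\nabla_z\mathcal L|=\frac a{40}\Big|\sum_i\lambda_i\partial_tF_{b^i}\Big|\ge4\epsilon\big(\tfrac12-11\epsilon\big)>\epsilon.$$

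This is a contradiction.

*Choice of $U$ and $b^i$.* Run the algorithm for $T$ phases of $m/2$ evaluations each. If it returns a point earlier, fill the remaining evaluations with that point.

During phase $t$, the columns $U_s$ and the entries $b^i_s$ with $s<t$ are already fixed. Answer a request $(x,i)$ as if $U_s^Tz=0$ for all $s\ge t$ and $b^i_t=0$. By Lemma 6(c), this determines the whole answer, including all constraint values.

At the end of the phase, set $b^i_t=0$ for $m/2$ indices that include all those requested in the phase. Set $b^i_t=2$ for the other indices. Choose a unit vector $U_t$ orthogonal to $U_1,\dots,U_{t-1}$ and to all vectors $z$ requested so far. The dimension permits this.

All answers agree with the resulting problem, and every requested point has $U_T^Tz=0$. An algorithm that achieves (23) therefore makes at least

$$\frac{Tm}2\ge\frac\Delta{5120\epsilon^2}\cdot\frac{\kappa^2}8$$

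evaluations on it. □

**Remark 1** One Jacobian costs $m$ evaluations. With dependent constraints, $m$ can be arbitrarily large while $\kappa$ stays fixed. Theorem 3(a) then improves on the count of order $m\epsilon^{-2}$ for methods that evaluate the whole Jacobian.

Under LICQ, however, $\kappa^2\ge m$. To see this, choose $s\in\{\pm1\}^m$ with $\|A(x_0)s\|\le M\sqrt m$, which is possible by averaging over the signs. The limiting argument of Lemma 4 gives $p$ with $A(x_0)^Tp=s$ and $\|p\|\le\gamma$. Hence $m=(A(x_0)s)^Tp\le\kappa\sqrt m$. In this case our gain over such methods lies in storage and in the size of the subproblems, and not in the number of gradients.

## 6 Conclusion

Keeping only the most violated constraints can make a subspace SQP method converge to an infeasible point. One aggregate constraint, together with one constraint selected at the trial point, removes this failure. Under Assumptions 1 and 2, all limit points of the new method are KKT points provided that they are regular, which is weaker than LICQ. Under Assumption 3 as well, the method needs $O(\epsilon^{-2}\log(1/\epsilon))$ iterations. On the class $\mathcal P$, a second method with known constants attains the optimal deterministic order $\kappa^2L\Delta\epsilon^{-2}$ in the range stated in Sect. 5.

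These results are theoretical, and we have not tested the methods numerically. We do not know whether the logarithm in Theorem 2 can be removed without knowledge of the constants and with a fixed number of stored vectors. Our lower bound does not cover randomized methods.

## References

1. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
2. Cartis, C., Gould, N.I.M., Toint, Ph.L.: On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. SIAM J. Optim. **21**, 1721–1739 (2011)
3. Davis, D., Drusvyatskiy, D.: Stochastic model-based minimization of weakly convex functions. SIAM J. Optim. **29**, 207–239 (2019)
4. Emmenegger, N., Kyng, R., Zehmakan, A.N.: On the oracle complexity of higher-order smooth non-convex finite-sum optimization. arXiv:2103.05138 (2021)
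5. Grapiglia, G.N., Yuan, J., Yuan, Y.: A subspace version of the Powell–Yuan trust region algorithm for equality constrained optimization. J. Oper. Res. Soc. China **1**, 425–451 (2013)
6. Guélat, J., Marcotte, P.: Some comments on Wolfe's 'away step'. Math. Program. **35**, 110–119 (1986)
7. Kiwiel, K.C.: An aggregate subgradient method for nonsmooth convex minimization. Math. Program. **27**, 320–341 (1983)
8. Lee, J.H., Jung, Y.M., Yuan, Y., Yun, S.: A subspace SQP method for equality constrained optimization. Comput. Optim. Appl. **74**, 177–194 (2019)
9. Liang, J., Monteiro, R.D.C., Zhang, H.: Proximal bundle methods for hybrid weakly convex composite optimization problems. arXiv:2303.14896 (2023)
10. Motzkin, T.S., Schoenberg, I.J.: The relaxation method for linear inequalities. Can. J. Math. **6**, 393–404 (1954)
11. Noll, D., Prot, O., Rondepierre, A.: A proximity control algorithm to minimize nonsmooth and nonconvex functions. Pac. J. Optim. **4**(3) (2008)
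12. Rosen, J.B.: The gradient projection method for nonlinear programming. Part II. Nonlinear constraints. J. Soc. Ind. Appl. Math. **9**, 514–532 (1961)
13. Sagastizábal, C.: Composite proximal bundle method. Math. Program. **140**, 189–233 (2013)
14. Wolfe, P.: On the convergence of gradient methods under constraint. IBM J. Res. Dev. **16**, 407–411 (1972)
15. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)
16. Yuan, Y.: Subspace techniques for nonlinear optimization. In: Jeltsch, R., Li, T., Sloan, I.H. (eds.) Some Topics in Industrial and Applied Mathematics, pp. 206–218. Higher Education Press, Beijing (2007)
17. Zhang, R., Zardini, G.: Random-subspace sequential quadratic programming for constrained zeroth-order optimization. arXiv:2604.02202 (2026)
18. Zhang, Z., Sra, S.: Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465 (2025)
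19. Zhou, D., Xu, P., Gu, Q.: Stochastic nested variance reduction for nonconvex optimization. J. Mach. Learn. Res. **21** (2020)
20. Zuo, S., Lin, Q., Liu, W., Xu, Y.: First-order smoothed exact-penalty methods for equality-constrained regularized nonconvex optimization. arXiv:2611.19887 (2026)
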